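\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title[Lower Bounds for Isaacs Equations with Smooth Data]{Max-Plus Convolutions on a Kink, and Complexity Lower Bounds for Isaacs Equations with Smooth Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of solving, up to a precision $\eps$, the Isaacs equation $\partial_tv=H(t,\nabla v)$ of a deterministic differential game in dimension $d\geq2$. The Hamiltonian and the terminal payoff are $C^\infty$, with prescribed bounds on all their derivatives. If $H$ is convex in the gradient, one value of $v$ can be computed in $O(\eps^{-\gamma})$ operations, for every $\gamma>0$. We show that without convexity, under the Strong Exponential Time Hypothesis, there is such a class of data on which no algorithm has a worst-case cost in $O(\eps^{-(d-1-\gamma)})$. This holds even if, at the requested time, the solution is a quadratic polynomial in a fixed neighborhood of the requested point. Under the same hypothesis, a scheme with bounded work per grid point cannot converge uniformly on this class with an order above $(d+1)/(d-1)$. Without any complexity hypothesis, we also construct a single equation with smooth data whose solution requires at least $\eps^{-(d-1)+o(1)}$ semialgebraic cells or max-plus basis functions, of any fixed format, to be approximated in the sup norm.
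\end{abstract}

\maketitle

\section{Introduction}
Our subject is the numerical computation of the value of a finite horizon zero-sum differential game. This value is the viscosity solution of an Isaacs equation, that is, a Hamilton-Jacobi equation whose Hamiltonian need not be convex (\cite{CL83}, \cite{ES84}). Monotone schemes converge to it with order $1/2$ (\cite{CL84}, \cite{Sou85}), so that a precision $\eps$ costs $O(\eps^{-2(d+1)})$ operations in dimension $d$. Schemes of high formal order, such as those of \cite{OS91} and \cite{JP00}, are widely used, but the general theory does not give them a better rate.

For optimal control problems, in which the Hamiltonian is convex, one can exploit the max-plus linearity of the evolution semigroup (\cite{FM00}, \cite{AGL08}, \cite{McE07}), or formulas of Hopf-Lax type (\cite{DO16}). In particular, Akian, Gaubert and Liu \cite{AGL23} refine a max-plus approximation in a shrinking tube around the optimal trajectories. For smooth and strongly concave value functions, and with an oracle for short horizon problems, they give a complexity bound $O(C^d/\eps)$, in which the exponent of $1/\eps$ does not depend on $d$. It is natural to ask whether this form of attenuation of the curse of dimensionality is possible for games. Methods based on characteristics have been proposed for nonconvex Hamiltonians in \cite{CDOY}, and the difficulties they meet are discussed in \cite{YD}.

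In this paper, we give a negative answer, under a standard hypothesis of complexity theory. We consider the equation $\partial_tv=H(t,\nabla v)$, where the Hamiltonian and the terminal payoff are $C^\infty$, with prescribed bounds on all their derivatives. For convex $H$, the exponent of $1/\eps$ can then be made arbitrarily small (Proposition~\ref{pro_convex}). For general $H$ and suitable bounds, we show that the worst-case exponent of every algorithm is at least $d-1$, unless the Strong Exponential Time Hypothesis fails (Theorem~\ref{th_main}). The bound applies to a single value, and also to an average, in a region where the solution is a quadratic polynomial. It therefore limits error estimates in $L^1$, or away from the kinks. Under the same hypothesis, the uniform order of a scheme with bounded work per grid point is at most $3$ when $d=2$, at most $2$ when $d=3$, and at most $1+2/(d-1)$ in general (Corollary~\ref{cor_order}).

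We also obtain an unconditional result. There is one equation with smooth data whose solution cannot be approximated in the sup norm with fewer than $\eps^{-(d-1)+o(1)}$ semialgebraic pieces of fixed format (Theorem~\ref{th_cantor}). This covers adaptive meshes with curved cells and polynomials of any fixed degree, as well as max-plus expansions in quadratic forms.

Both results come from one construction. The kink $|z|=\max_{|s|\leq1}sz$ is a max-plus combination of linear functions. A small smooth Hamiltonian can translate some of these terms, in the remaining variables, and leave the others in place. As all the terms meet at $z=0$, each of them then inherits the best of the two outcomes. After $n$ repetitions, the solution on the kink is exactly a maximum of $2^n$ translates of a given function, which is enough to encode the Subset Sum problem.

Classical lower bounds in dynamic programming, such as that of \cite{CT89}, count the evaluations needed to detect a perturbation of data of limited smoothness. No such argument can give our result, since here $O(\eps^{-\gamma})$ evaluations determine the solution up to $\eps$. Deriving the hardness of a continuous problem from a discrete one goes back to Papadimitriou and Tsitsiklis \cite{PT86}, in decentralized control. We rely on the lower bound for Subset Sum of \cite{ABHS22}. Lower bounds for max-plus approximation by quadratic forms were obtained in \cite{GMQ11}. It is known that the characteristics issued from the data need not give the viscosity solution of a nonconvex equation, see \cite{Eva14} and \cite{Wei14}. Our use of the slopes of a kink was suggested by the concavification of beliefs in games with incomplete information (\cite{AM95}, \cite{Car07}), although the proofs only use elementary properties of viscosity solutions.

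\section{Differential game, Isaacs equation, the case of one player}
Two players steer a state $x\in\R^d$ by $\dot x=u_1+u_2$. Over a horizon $t\leq1$, the first one maximizes, and the second one minimizes,
\[
\int_0^t\big(c_2(u_2(\sigma))-c_1(t-\sigma,u_1(\sigma))\big)\,d\sigma+\phi(x(t))\ .
\]
By \cite{ES84}, the value $v(t,x)$ of this game is the viscosity solution of
\begin{equation}\label{isaacs}
\partial_tv=H(t,\nabla v)\quad\text{in }(0,1]\times\R^d\ ,\qquad v(0,\cdot)=\phi\ ,
\end{equation}
where $H(t,p)=\max_{u_1}\min_{u_2}\{p\cdot(u_1+u_2)-c_1(t,u_1)+c_2(u_2)\}$. On a bounded set of gradients, every smooth $H$ is of this form. Indeed, cut $H$ off outside a large ball, and choose $R$ such that $H+R\|p\|_2^2/2$ is strongly convex in $p$. One can take for $c_1$ the Legendre transform of this function, and $c_2=\|u_2\|_2^2/(2R)$, the controls being restricted to large balls. From now on we only work with \eqref{isaacs}, and denote its solution by $v_H$.

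We fix a $C^\infty$ function $\phi$ whose derivatives of order at least one are bounded, and $L\geq1$ such that $\nabla\phi$ takes its values in $P=[-L,L]^d$. Then $v_H$ depends only on the restriction of $H$ to $[0,1]\times P$.

\begin{definition}
For a sequence $M=(M_r)_{r\geq0}$, let $\Hc(M)$ be the set of $H\in C^\infty([0,1]\times\R^d)$ whose partial derivatives of order $r$ are bounded by $M_r$ on $[0,1]\times P$, for every $r$.
\end{definition}

An \emph{algorithm} is a deterministic random access machine which receives the precision $\eps$ and works on numbers with $(\log(1/\eps))^{O(1)}$ bits. An \emph{operation} is an arithmetic operation, a comparison, a memory access, or an evaluation, to the working precision, of $H$, $\phi$ or their derivatives up to an order fixed in advance. The constants in complexity bounds may depend on $d$, $\phi$, $M$ and the algorithm, but not on $H$ or $\eps$.

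\begin{definition}
A \emph{basis function of format $\nu$} is a map $w:\R^d\to\R\cup\{-\infty\}$ whose hypograph is closed and is described by a Boolean combination of at most $\nu$ polynomial inequalities of degree at most $\nu$.
\end{definition}

Quadratic forms are basis functions of bounded format. So are polynomials of bounded degree on a simplex, or on a closed semialgebraic cell of bounded description, extended by $-\infty$. Hence a max-plus expansion with $N$ terms and a piecewise polynomial function on $N$ cells can both be written as $\max_{i\leq N}w_i$.

The next result is a consequence of the classical Lax formula. We include it for comparison.

\begin{proposition}\label{pro_convex}
Let $\gamma>0$, and let $H\in\Hc(M)$ be convex in $p$.
\begin{itemize}
\item[(i)] For $x\in[-1,1]^d$, the value $v_H(1,x)$ can be computed up to $\eps$ in $O(\eps^{-\gamma})$ operations.
\item[(ii)] There is $\nu=\nu(d,\gamma)$ such that $v_H(1,\cdot)$ is within $\eps$, on $[-1,1]^d$, of a maximum of $O(\eps^{-\gamma})$ basis functions of format $\nu$.
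\end{itemize}
\end{proposition}
\begin{proof}
Let $\bar H=\int_0^1H(t,\cdot)\,dt$, and let a star denote the Legendre transform in $p$. We have
\[
v_H(1,x)=\sup_{u(\cdot)}\Big\{\phi\Big(x+\int_0^1u\Big)-\int_0^1H^*(t,u(t))\,dt\Big\}\ .
\]
By Fenchel's inequality, the last integral is at least $\bar H^*(\int_0^1u)$, with equality if $u(t)=\nabla_pH(t,p)$ for a constant $p$. The function $\phi(x+\cdot)-\bar H^*$ has a maximizer $\zeta$. There, $p=\nabla\phi(x+\zeta)\in P$ is a subgradient of $\bar H^*$, so that $\zeta=\nabla\bar H(p)$. Therefore
\[
v_H(1,x)=\max_{p\in P}\Phi(x,p)\ ,\qquad \Phi(x,p)=\phi(x+\nabla\bar H(p))+\bar H(p)-p\cdot\nabla\bar H(p)\ .
\]
Fix an integer $r>2d/\gamma$. Divide $[-1,1]^d\times P$ into cubes of side proportional to $\eps^{1/r}$, on each of which $\Phi$ is within $\eps/3$ of its Taylor polynomial of degree $r-1$. Maximizing each polynomial in $p$ over its cube gives $O(\eps^{-2d/r})$ basis functions. Their format is bounded, by the Tarski-Seidenberg theorem. This shows (ii).

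For a given $x$, only $O(\eps^{-d/r})$ cubes are needed. The coefficients of each polynomial are computed with precision $O(\eps)$ by a quadrature rule of order $r$ in $t$, using $O(\eps^{-1/r})$ nodes. A polynomial of fixed degree in a fixed number of variables is maximized over a cube in $(\log(1/\eps))^{O(1)}$ operations, see \cite{BPR06}. This shows (i).
\end{proof}

\section{Propagation by the Semi-Groups and Max-Plus Convolution on a Kink}
For a smooth Hamiltonian $K(p)$ which does not depend on time, let $S_K$ be the map sending a Lipschitz function $f$ to the solution at time $1$ of $\partial_tv=K(\nabla v)$, $v(0,\cdot)=f$. Let $\Lc$ denote the set of functions which are $1$-Lipschitz for the norm $\|\cdot\|_1$. We use the following standard properties, see \cite{CL83} and \cite{BCD97}.
\begin{itemize}
\item[(S1)] \emph{Comparison.} The map $S_K$ is order preserving and nonexpansive for the sup norm. If $W$ is Lipschitz, of class $C^1$, and $\partial_tW\geq K(\nabla W)$, then $S_K[W(0,\cdot)]\leq W(1,\cdot)$, with equality if $W$ solves the equation.
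\item[(S2)] \emph{Lipschitz bounds.} If $f\in\Lc$, then $S_Kf$ belongs to $\Lc$ and depends only on the restriction of $K$ to $[-1,1]^d$. Moreover, $|S_Kf-f|\leq\max_{[-1,1]^d}|K|$.
\item[(S3)] \emph{Finite speed.} Call $\max_{[-1,1]^d}\|\nabla K\|_2$ the \emph{speed} of $K$. If $f,\tilde f\in\Lc$ agree on the closed Euclidean ball centered at $x$ whose radius is this speed, then $S_Kf(x)=S_K\tilde f(x)$.
\item[(S4)] \emph{Hopf-Lax formula.} If $K$ is convex, then
\[
S_Kf(x)=\sup_\zeta\{f(x+\zeta)-K^*(\zeta)\}\ ,\qquad S_{-K}f(x)=\inf_\zeta\{f(x-\zeta)+K^*(\zeta)\}\ .
\]
\end{itemize}

Set $k=d-1\geq1$, and write $x=(z,y)$ and $p=(s,q)$, with $z,s\in\R$ and $y,q\in\R^k$. By (S4), for $c>0$ and $f\in\Lc$,
\begin{equation}\label{infconv}
S_{-cs^2/2}f(z,y)=\min_{|\zeta|\leq c}\Big\{f(z-\zeta,y)+\frac{\zeta^2}{2c}\Big\}\ .
\end{equation}
The restriction $|\zeta|\leq c$ does not change the minimum, because $f$ is $1$-Lipschitz in $z$.

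Let $a\in\R^k$, and let $A,h>0$ with $\|a\|_1\leq A$. Set
\[
\chi(s)=\sin^2\Big(\frac{\pi s}{2h}\Big)\ ,\qquad c=\frac{5A}{h^2}\ .
\]
The function $\chi$ equals $0$ at the even multiples of $h$, and $1$ at the odd ones. We define three Hamiltonians,
\begin{equation}\label{gadget}
K^-=-\frac{cs^2}{2}\ ,\qquad K^0=\chi(s)\,a\cdot q-2A\,\chi(s)\big(1-\chi(s)\big)\ ,\qquad K^+=\frac{cs^2}{2}\ ,
\end{equation}
and the operator $\Gc=S_{K^+}\circ S_{K^0}\circ S_{K^-}$. The following result shows that, on a kink, $\Gc$ performs exactly the max-plus convolution
\[
g\mapsto g^a\ ,\qquad g^a(y)=\max\{g(y),g(y+a)\}\ .
\]

\begin{proposition}\label{pro_gadget}
Let $g:\R^k\to\R$ be $1$-Lipschitz for $\|\cdot\|_1$.
\begin{itemize}
\item[(i)] For $s\in h\mathbb{Z}$, we have $\Gc[sz+g(y)]=sz+g(y+\chi(s)a)$.
\item[(ii)] Let $2h\leq\sigma\leq1$, and let $f\in\Lc$ satisfy $\sigma|z|+g(y)\leq f\leq|z|+g(y)$. Then
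\[
(\sigma-2h)|z|+g^a(y)\ \leq\ \Gc f\ \leq\ |z|+g^a(y)\ .
\]
\end{itemize}
\end{proposition}
\begin{proof}
By (S1), it suffices in (ii) to bound $\Gc[\sigma|z|+g]$ from below and $\Gc[|z|+g]$ from above. By mollification and nonexpansiveness, we may assume throughout that $g$ is smooth.

(i) The operators $S_{K^-}$ and $S_{K^+}$ add the constants $-cs^2/2$ and $cs^2/2$ to a function of this form. Since $\chi(s)\in\{0,1\}$, the function $sz+g(y+t\chi(s)a)$ is a classical solution for $K^0$. This gives (i).

(ii) The interval $[\sigma-2h,\sigma]$ contains an even and an odd multiple of $h$. If $s$ is one of them, then $\sigma|z|+g\geq\pm sz+g$. Since $\chi$ is an even function, (i) gives
\[
\Gc[\sigma|z|+g]\ \geq\ s|z|+g(y+\chi(s)a)\ \geq\ (\sigma-2h)|z|+g(y+\chi(s)a)\ .
\]
The lower bound follows by taking the maximum over the two choices of $s$.

For the upper bound, \eqref{infconv} gives $S_{K^-}[|z|+g]=\psi_c(z)+g(y)$, where
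\begin{equation}\label{huber}
\psi_c(z)=\max_{|s|\leq1}\Big\{sz-\frac{cs^2}{2}\Big\}\ .
\end{equation}
For $t\in[0,1]$, consider
\[
W(t,z,y)=\max_{|s|\leq1}\Big\{sz-\frac{cs^2}{2}+\big(1-\chi(s)\big)g(y)+\chi(s)\,g(y+ta)\Big\}\ .
\]
The second derivative in $s$ of the expression in braces is
\[
-c+\chi''(s)\big(g(y+ta)-g(y)\big)\ \leq\ -c+\frac{\pi^2A}{2h^2}\ <\ 0\ .
\]
Hence the maximizer $s$ is unique, and $W$ is $C^1$ by Danskin's theorem. With $\chi=\chi(s)$, $q_0=\nabla g(y)$ and $q_1=\nabla g(y+ta)$, its derivatives are
\[
\partial_zW=s\ ,\qquad \nabla_yW=(1-\chi)q_0+\chi q_1\ ,\qquad \partial_tW=\chi\,a\cdot q_1\ .
\]
They are bounded. Since $|a\cdot q_i|\leq A$,
\[
\partial_tW-K^0(\nabla W)=\chi(1-\chi)\big(a\cdot(q_1-q_0)+2A\big)\ \geq\ 0\ .
\]
By (S1), we deduce that $S_{K^0}[\psi_c+g]\leq W(1,\cdot)\leq\psi_c(z)+g^a(y)$. Finally, by (S4),
\[
S_{K^+}[\psi_c+g^a]=g^a(y)+\max_{|s|\leq1}\,\sup_\zeta\Big\{sz-\frac{(\zeta-cs)^2}{2c}\Big\}=|z|+g^a(y)\ .\qedhere
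\]
\end{proof}

\section{Construction of the Hamiltonians}\label{sec_construction}
We now combine many operators $\Gc$ into one equation with smooth data. Let $\theta$ be the smooth function equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to
\[
\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}
\]
on $(0,1)$, where $\theta'>0$. To \emph{run} a Hamiltonian $K(p)$ on an interval $[t_0,t_0+\tau]$ means to set there
\[
H(t,p)=\frac1\tau\,\theta'\Big(\frac{t-t_0}{\tau}\Big)K(p)\ .
\]
By a change of time variable, we then have $v_H(t_0+\tau,\cdot)=S_K[v_H(t_0,\cdot)]$. We set $H=0$ at the times at which nothing is run.

Let $\rho_j=2^{-\lceil\sqrt j\rceil}$. The parameters of the construction are a number $\kappa\in(0,1]$, a finite or infinite sequence $(a_j)_{j\geq1}$ in $\R^k$, and $b\in\R^k$, such that
\begin{equation}\label{small}
\|a_j\|_1\leq\kappa\rho_j\ ,\qquad\|b\|_1\leq\kappa\ .
\end{equation}
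With $I$ ranging over the finite sets of indices, we put
\begin{equation}\label{defG}
g(y)=-\|y\|_1\ ,\qquad G_0(y)=\sup_I\,g\Big(y+\sum_{j\in I}a_j\Big)\ ,\qquad D=\inf_I\Big\|\sum_{j\in I}a_j-b\Big\|_1\ .
\end{equation}
The terminal payoff does not depend on the parameters. It is
\begin{equation}\label{payoff}
\phi(z,y)=\phi_1(z)-\sum_{i=1}^k\phi_1(y_i)\ ,\qquad \phi_1(z)=|z|\,\theta(|z|)\ .
\end{equation}
This function is $C^\infty$, and its derivatives of order at least one are bounded. The Hamiltonian is built in three steps.

\smallskip
\textit{Step 1. Creation of the kinks.} On the two halves of $[0,1/3]$, we run $(s^2-1)/2$, and then $-\sum_i(q_i^2-1)/2$.

\smallskip
\textit{Step 2. Convolutions.} Starting at time $1/3$, for $j=1,2,\dots$, we run the Hamiltonians $K^-,K^0,K^+$ of \eqref{gadget}, in this order, with
\[
a=a_j\ ,\qquad A=\kappa\rho_j\ ,\qquad h=h_j:=\frac1{8j^2}\ .
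\]
Each of them is run on an interval of length $1/(9j(j+1))$. These consecutive intervals are contained in $[1/3,2/3]$.

\smallskip
\textit{Step 3. Spreading the result.} The purpose of this step is to make $D$ visible on an open set. Let
\[
\alpha(s)=\tfrac12\exp\Big(3+\frac3{2s+1}\Big)\ \text{ if }s<-\tfrac12\ ,\qquad\alpha(s)=0\ \text{ otherwise.}
\]
This function is smooth and is convex on $[-1,\infty)$, with $\alpha(-1)=1/2$ and $\alpha'(-1)=-3$. For $\zeta\in[-3,0]$, let $\Lambda(\zeta)=\max_{|s|\leq1}\{s\zeta-\alpha(s)\}$. Taking $s=-1/2$ and $s=-1$, we get
\begin{equation}\label{Lambda}
\Lambda(\zeta)\geq|\zeta|/2\ ,\qquad\Lambda(\zeta)\geq|\zeta|-1/2\ .
\end{equation}
The first inequality is an equality at $\zeta=0$. The second one is an equality if and only if $\zeta=-3$. The function $\psi_1$ of \eqref{huber} equals $\zeta^2/2$ for $|\zeta|\leq1$, and $|\zeta|-1/2$ otherwise. Hence $\Lambda>\psi_1$ on $(-3,0)$, and we can fix a rational number $\lambda\in(0,1/16]$ such that
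\begin{equation}\label{margin}
\Lambda-\psi_1\geq5\lambda\quad\text{on }[-2,-1/8]\ .
\end{equation}
On the five fifths of $[2/3,1]$, we run successively
\[
R_1=-\frac{s^2}2\ ,\quad R_2=-\theta(2s+2)\,b\cdot q\ ,\quad R_3=\alpha(s)\ ,\quad R_4=-\frac{\lambda s^2}2\ ,\quad R_5=\frac{\|q\|_2^2}2\ .
\]

The solution will be observed on the following box, where it will be compared with the following quadratic form:
\[
\Omega=\Big[-\frac{9\lambda}{10},-\frac{8\lambda}{10}\Big]\times\Big[-\frac13,\frac13\Big]^k\ ,\qquad Q(z,y)=\frac{z^2}{2\lambda}-\frac{\|y\|_2^2}2\ .
\]

\begin{theorem}\label{th_construction}
There are a rational number $\kappa_0>0$ and a sequence $M$, depending only on $d$, with the following properties. Let $\kappa\leq\kappa_0$, assume \eqref{small}, and let $H$ be the Hamiltonian constructed above.
\begin{itemize}
\item[(i)] $H\in\Hc(M)$, and this remains true if some of the three steps are omitted.
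\item[(ii)] $v_H(1/3,z,y)=|z|+g(y)$ and $v_H(2/3,0,y)=G_0(y)$.
\item[(iii)] On $\Omega$, the function $v_H(1,\cdot)$ is a quadratic polynomial. It is equal to $Q$ if $D=0$, and it is at most $Q-D/21$ in all cases.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Each interval contributes to $H$ a smooth function which vanishes outside this interval. For the three intervals of index $j$ in Step 2, and for $p$ in a bounded set, the derivatives of order $r$ of this contribution are
\begin{equation}\label{derivatives}
O(\kappa\,\rho_j\,j^{2r+6})\ ,
\end{equation}
with a constant independent of $j$ and of the parameters. These bounds are summable in $j$. The seven other contributions have uniformly bounded derivatives. This proves (i).

In the same way, the sum of the speeds of the Hamiltonians run in Step 2 is $O(\kappa)$, and so is the speed of $R_2$. We choose $\kappa_0$ so that both are at most $1/4$, and so that
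\begin{equation}\label{kappa}
\kappa_0\Big(1+\sum_{j\geq1}\rho_j\Big)\leq\frac\lambda{40}\ .
\end{equation}

(ii) Since $\phi_1\leq|\cdot|$, we have
\[
\phi_1(z+\zeta)-\frac{\zeta^2+1}2\ \leq\ |z|-\frac{(|\zeta|-1)^2}2\ \leq\ |z|\ ,
\]
with equality throughout if $\zeta=\pm1$ and $z\zeta\geq0$. Applying (S4) to each coordinate, we obtain $v_H(1/3,\cdot)=|z|+g(y)$. From this time on, the solution belongs to $\Lc$.

Set $f_0=v_H(2/3,\cdot)$. As $\sum_j2h_j=\pi^2/24<1/2$, we can apply Proposition~\ref{pro_gadget}(ii) repeatedly, starting with $\sigma=1$. If the sequence is infinite, we pass to the limit using the continuity of $v_H$. This gives
\begin{equation}\label{sandwich}
\tfrac12|z|+G_0(y)\ \leq\ f_0\ \leq\ |z|+G_0(y)\ ,
\end{equation}
which proves (ii).

(iii) The slope $-1$ is an even multiple of every $h_j$. By Proposition~\ref{pro_gadget}(i), the function $-z+g(y)$ is left unchanged by Step 2. It agrees with $v_H(1/3,\cdot)$ for $z\leq0$. Hence, by (S3),
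\begin{equation}\label{flank}
f_0=-z+g(y)\quad\text{for }z\leq-1/4\ .
\end{equation}
Let $f_i=S_{R_i}f_{i-1}$, so that $f_5=v_H(1,\cdot)$. Let $G(y)=G_0(y-b)$ and $E=g-G$. By \eqref{small}, \eqref{defG} and \eqref{kappa},
\begin{equation}\label{propE}
|E|\leq\lambda/40\ ,\qquad E(0)=D\ ,\qquad|E(y)-E(0)|\leq2\|y\|_1\ .
\end{equation}

\emph{The function $f_1$.} By \eqref{infconv} and \eqref{sandwich}, we have $\tilde\psi(z)+G_0\leq f_1\leq\psi_1(z)+G_0$, where $\tilde\psi(z)=\max_{|s|\leq1/2}\{sz-s^2/2\}$. Both $\tilde\psi$ and $\psi_1$ equal $z^2/2$ for $|z|\leq1/2$, so that $f_1=\tilde\psi(z)+G_0$ there. By \eqref{infconv} and \eqref{flank}, $f_1=-z-1/2+g$ for $z\leq-5/4$.

\emph{The function $f_2$.} The factor $\theta(2s+2)$ equals $1$ for $s\geq-1/2$, and $0$ for $s=-1$. Therefore $\tilde\psi(z)+G_0(y-tb)$ and $-z-1/2+g(y)$ both solve the equation with Hamiltonian $R_2$. Indeed, they become classical solutions when $G_0$ and $g$ are mollified. By (S3), and by (S2) together with \eqref{kappa} for the last line, we obtain
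\begin{equation}\label{f2}
\begin{aligned}
f_2&=z^2/2+G(y)&&\text{for }|z|\leq1/4\ ,\\
f_2&=-z-1/2+g(y)&&\text{for }z\leq-3/2\ ,\\
f_2&\leq\psi_1(z)+g(y)+\lambda/40&&\text{everywhere.}
\end{aligned}
\end{equation}

\emph{The function $f_3$.} By (S2), we may replace $\alpha$ on $(-\infty,-1]$ by its tangent at $-1$, which makes it convex. Then (S4) gives
\[
f_3(z,y)=\max_{\zeta\in[-3,0]}\{f_2(z+\zeta,y)-\Lambda(\zeta)\}\ .
\]
Let $|z|\leq2\lambda$, so that $|z|\leq1/8$. We split the range of $\zeta$ into three parts, and use \eqref{Lambda}, \eqref{margin} and \eqref{f2}.
\begin{itemize}
\item On $[-1/8,0]$, the expression in braces is at most $z^2/2+G+|\zeta|/4-|\zeta|/2$. Its maximum is $z^2/2+G$, attained at $\zeta=0$.
\item On $[-3,-2]$, it equals $-z+g+|\zeta|-1/2-\Lambda(\zeta)$. Its maximum is $-z+g$, attained at $\zeta=-3$.
\item On $[-2,-1/8]$, it is at most $g+2\lambda+\lambda/40-5\lambda$, which is less than $-z+g$.
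\end{itemize}
Thus,
\[
f_3=\max\{z^2/2+G(y),\,-z+g(y)\}\quad\text{for }|z|\leq2\lambda\ .
\]

\emph{The function $f_4$.} For $|e|\leq\lambda/40$, let $\xi(e)=\sqrt{1+2e}-1$, so that $|\xi(e)|\leq2|e|\leq\lambda/20$. The function $f_3(\cdot,y)$ is convex on $[-2\lambda,2\lambda]$. Its two branches meet at $\xi=\xi(E(y))$, where its subdifferential is $[-1,\xi]$. Let $z\in[-9\lambda/10,-8\lambda/10]$. For all $|e|\leq\lambda/40$, we have
\begin{equation}\label{slope}
\frac{z-\xi(e)}\lambda\in\Big[-\frac{19}{20},-\frac34\Big]\subset[-1,\xi(e)]\ .
\end{equation}
Hence the minimum in \eqref{infconv}, with $c=\lambda$ and $f=f_3$, is attained at $z-\zeta=\xi$. It follows that
\[
f_4(z,y)=g(y)+F_z(E(y))\ ,\qquad F_z(e):=-\xi(e)+\frac{(z-\xi(e))^2}{2\lambda}\ .
\]
By \eqref{slope}, and since $|\xi(e)|\leq1/320$,
\begin{equation}\label{Fprime}
-F_z'(e)=\frac{1+(z-\xi(e))/\lambda}{1+\xi(e)}\in\Big[\frac1{21},\frac13\Big]\ .
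\end{equation}
Together with \eqref{propE}, this gives $f_4(z,y)\leq F_z(D)-\|y\|_1/3$ for all $y\in\R^k$, with equality at $y=0$.

\emph{The function $f_5$.} For $(z,y)\in\Omega$ and $y'\in\R^k$,
\[
f_4(z,y')-\frac{\|y-y'\|_2^2}2\ \leq\ F_z(D)-\frac{\|y'\|_1}3+y\cdot y'-\frac{\|y\|_2^2}2\ \leq\ F_z(D)-\frac{\|y\|_2^2}2\ ,
\]
with equality at $y'=0$. By (S4), $f_5=F_z(D)-\|y\|_2^2/2$ on $\Omega$. This is a quadratic polynomial in $(z,y)$, equal to $Q$ when $D=0$. By \eqref{Fprime}, it is at most $Q-D/21$.
\end{proof}

\section{Computational Complexity and Order of Convergence}
From now on, $M$ and $\kappa_0$ are those of Theorem~\ref{th_construction}, and the terminal payoff is \eqref{payoff} unless stated otherwise. The results of this section rely on the Strong Exponential Time Hypothesis, which originates in \cite{IP01}.

\begin{assumption}\label{seth}
For every $\delta>0$, there is an integer $m$ such that no algorithm decides in time $O(2^{(1-\delta)n})$ the satisfiability of Boolean formulas in conjunctive normal form with $n$ variables and at most $m$ literals per clause.
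\end{assumption}

In the Subset Sum problem, we are given positive integers $N_1,\dots,N_n\leq T$, and we must decide whether $\sum_{j\in I}N_j=T$ for some set $I$. We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay.

\begin{theorem}[\cite{ABHS22}]\label{th_abhs}
Under Assumption~\ref{seth}, for every $\gamma>0$ there is $\delta>0$ such that Subset Sum cannot be solved in time $O(T^{1-\gamma}2^{\delta n})$.
\end{theorem}

Let $\Hc_\Omega$ be the set of $H\in\Hc(M)$ for which $v_H(1,\cdot)$ is a quadratic polynomial on $\Omega$. We can now state our main result. The measure $\mu$ in it may be a Dirac mass, or the uniform measure.

\begin{theorem}\label{th_main}
Make Assumption~\ref{seth}. Let $d\geq2$ and $\gamma>0$, and let $\mu$ be a probability measure on $\Omega$. No algorithm computes $\int v_H(1,x)\,d\mu(x)$ up to a precision $\eps$, for all $H\in\Hc_\Omega$ and all $\eps\in(0,1/2)$, in
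\[
O\big(\eps^{-(d-1-\gamma)}\big)
\]
operations.
\end{theorem}
\begin{proof}
Suppose that there is such an algorithm. We may assume that $\gamma<k$. Consider an instance of Subset Sum.

We first pass from integers to vectors, by the usual splitting into digits. Let $B=\lfloor T^{1/k}\rfloor+1$, so that $T<B^k$ and $B\leq2T^{1/k}$. Let $e_j\in\{0,\dots,B-1\}^k$ be the vector of digits of $N_j$ in base $B$, and let
\[
\mathcal B=\Big\{e\in\{0,\dots,nB-1\}^k\ \Big|\ \sum_{i=1}^ke^{(i)}B^{i-1}=T\Big\}\ .
\]
Then $\sum_{j\in I}N_j=T$ if and only if $\sum_{j\in I}e_j\in\mathcal B$. Each coordinate of an element of $\mathcal B$ is determined modulo $B$ by the previous ones. So $\mathcal B$ has at most $n^k$ elements, and it can be listed in time polynomial in $n$ and $\log T$.

Set
\begin{equation}\label{scaling}
\kappa=\kappa_0\ ,\qquad\delta_0=\frac{\rho_n}{knB}\ ,\qquad a_j=\kappa\delta_0\,e_j\quad(1\leq j\leq n)\ .
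\end{equation}
For $e\in\mathcal B\cup\{0\}$, let $H_e$ be the Hamiltonian of Section~\ref{sec_construction} with $b=\kappa\delta_0\,e$. Condition \eqref{small} holds, so $H_e\in\Hc_\Omega$ by Theorem~\ref{th_construction}. The corresponding number $D$ is $0$ if $e$ is a sum of a subfamily of the $e_j$, in particular if $e=0$. Otherwise, $D\geq\kappa\delta_0$.

Run the algorithm on every $H_e$ with $\eps=\kappa\delta_0/100$, and let $V_e$ be the output. If $e$ is a subset sum, then Theorem~\ref{th_construction}(iii) gives $V_0-V_e\leq2\eps$. If it is not, then
\[
V_0-V_e\ \geq\ \frac{\kappa\delta_0}{21}-2\eps\ >\ 2\eps\ .
\]
These outputs therefore decide the instance.

It remains to count the time. We have $1/\eps=O(n\,2^{\sqrt n}\,T^{1/k})$. The functions $H_e$ and $\phi$ are given piecewise by explicit formulas involving rational operations, exponentials and trigonometric functions, with rational parameters of polynomial length. Thus every operation of the algorithm, including the evaluations, can be simulated in time polynomial in $n$ and $\log T$. The total time is
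\[
(n+\log T)^{O(1)}\,\big(n\,2^{\sqrt n}\,T^{1/k}\big)^{k-\gamma}\ \leq\ 2^{O(\sqrt n)}\,T^{1-\gamma/(2k)}\ .
\]
This contradicts Theorem~\ref{th_abhs}.
\end{proof}

Nothing is hidden from the algorithm in this proof, which applies unchanged if the algorithm is given the formula defining $H_e$. Since monotone schemes need $O(\eps^{-2(d+1)})$ operations, the best worst-case exponent on $\Hc(M)$ lies between $d-1$ and $2d+2$ under Assumption~\ref{seth}. For the convex Hamiltonians of the same class, it is $0$ by Proposition~\ref{pro_convex}.

\begin{corollary}\label{cor_order}
Make Assumption~\ref{seth}. Consider a scheme which, for a mesh step $\Delta x$, performs $O(\Delta x^{-(d+1)})$ operations. Suppose that it approximates the value of $v_H(1,\cdot)$ at a fixed point of $\Omega$, or its mean over $\Omega$, with an error at most $C\Delta x^r$, where $r>0$ and $C$ is the same for all $H\in\Hc_\Omega$. Then
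\[
r\leq\frac{d+1}{d-1}\ .
\]
\end{corollary}
\begin{proof}
The scheme reaches a precision $\eps$ in $O(\eps^{-(d+1)/r})$ operations, and Theorem~\ref{th_main} applies.
\end{proof}

The uniformity of $C$ holds for any error estimate whose constant is controlled by bounds on the derivatives of the data. The corollary does not exclude estimates whose constants involve other features of the solution, such as the number of its singular surfaces.

The method of \cite{AGL23} works in a tube of radius $O(\eps^\beta)$ around the optimal trajectories, with $\beta=1/2$ under the assumptions made there. We now show that, when a play follows a kink, knowing such a tube in advance does not remove the dimension from the exponent. In this statement, we start directly from a terminal payoff which is not smooth.

\begin{proposition}\label{pro_tube}
Make Assumption~\ref{seth}, let $\beta\in[0,1)$ be rational and $\gamma>0$, and take the terminal payoff $|z|-\|y\|_1$. Consider the Hamiltonians $H\in\Hc(M)$ such that $\|\nabla_pH\|_2\leq\eps^\beta$ on $[0,1]\times[-1,1]^d$, so that the domain of dependence of $(1,x)$ lies within a distance $\eps^\beta$ of $x$. No algorithm computes $v_H(1,x)$ up to $\eps$, for all these $H$ and all $x\in[-1,1]^d$, in $O(\eps^{-(1-\beta)(d-1-\gamma)})$ operations.
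\end{proposition}
\begin{proof}
We follow the proof of Theorem~\ref{th_main}, keeping only Step 2 of the construction, and leaving $\kappa\leq\kappa_0$ free in \eqref{scaling}. By \eqref{sandwich}, $v_H(1,0,-b)=-D$, so the precision $\eps=\kappa\delta_0/3$ decides whether $D=0$. By \eqref{derivatives}, $\|\nabla_pH\|_2\leq C\kappa$ for a constant $C$. The condition $C\kappa\leq\eps^\beta$ holds if $\kappa$ is a small enough multiple of $\delta_0^{\beta/(1-\beta)}$, which we round down to a power of $2$. Then $\eps^{-(1-\beta)}=O(1/\delta_0)$, and the total time is bounded as before.
\end{proof}

\section{An Example: an Unconditional Bound for a Single Equation}
Taking an infinite sequence in Step 2, we obtain a lower bound which involves neither Assumption~\ref{seth} nor uniformity over a class. It should be compared with Proposition~\ref{pro_convex}(ii).

\begin{theorem}\label{th_cantor}
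For every $d\geq2$, there is $H\in\Hc(M)$ with the following property. For every $\nu$, there is $c>0$ such that, for all small enough $\eps$, if $w_1,\dots,w_N$ are basis functions of format $\nu$ and
\[
\Big|v_H(1,\cdot)-\max_{i\leq N}w_i\Big|\leq\eps\quad\text{on }[-1,1]^d\ ,
\]
then
\[
N\geq c\,\big(\eps\log^2(1/\eps)\big)^{-(d-1)}\ .
\]
\end{theorem}
\begin{proof}
Let $r_l=r_0\,2^{-l}/(l+1)$ for $l\geq0$, where $0<r_0\leq1/2$, and consider the Cantor set
\[
\Cc=\Big\{\sum_{l\geq1}\omega_l\,(r_{l-1}-r_l)\ \Big|\ \omega_l\in\{0,1\}\Big\}\subset[0,r_0]\ .
\]
For $l\geq1$, it is covered by $2^l$ intervals of length $r_l$ whose endpoints belong to $\Cc$. The distance between any two of them is at least
\[
\eta_l:=r_{l-1}-2r_l=\frac{r_0\,2^{1-l}}{l(l+1)}\ .
\]
For $1\leq i\leq k$, let $a_{(l-1)k+i}$ be $-(r_{l-1}-r_l)$ times the $i$th vector of the canonical basis. These vectors decrease geometrically, so \eqref{small} holds with $\kappa=\kappa_0$ if $r_0$ is small enough. Let $H$ be given by Steps 1 and 2 only. By Theorem~\ref{th_construction}, $H\in\Hc(M)$ and
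\begin{equation}\label{cantor}
v_H(1,0,y)=-\sum_{i=1}^k\dist(y_i,\Cc)\ .
\end{equation}

Let $l$ be the largest integer such that $\eta_l>4\eps$. Enlarge each of the $2^l$ intervals by $\eta_l/2$ on both sides, and form the products of $k$ enlarged intervals. We get $2^{lk}$ closed boxes in $[-1,1]^k$, with disjoint interiors. The function \eqref{cantor} vanishes at some point of each box, and it is at most $-\eta_l/2$ on its boundary. Hence, for each box, there is an index $i$ such that the maximum of $w_i(0,\cdot)$ over the box is at least $-\eps$, whereas $w_i(0,\cdot)<-\eps$ on the boundary. This maximum is attained, by upper semicontinuity, at an interior point $y^*$.

Let $Z_i\subset\R^{k+1}$ be the set of the points $(y,w_i(0,y))$, where $y$ is a local maximizer of $w_i(0,\cdot)$ with a finite value. By the Tarski-Seidenberg theorem, $Z_i$ is a semialgebraic set whose description is bounded in terms of $d$ and $\nu$. It therefore has at most $C(d,\nu)$ connected components, see \cite{BPR06}. The last coordinate takes only countably many values on $Z_i$, since each of them is the maximum of $w_i(0,\cdot)$ over a ball with rational center and radius. So this coordinate is constant on each component.

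In particular, the projection on $\R^k$ of the component containing $(y^*,w_i(0,y^*))$ cannot meet the boundary of the box, and so lies in its interior. Distinct boxes thus give distinct components, and $N\,C(d,\nu)\geq2^{lk}$. Finally, $\eta_{l+1}\leq4\eps$ gives $2^l\geq r_0/(4\eps(l+1)(l+2))$, and $l=O(\log(1/\eps))$.
\end{proof}

Every Lipschitz function on $[-1,1]^d$ can be approximated up to $\eps$ with $O(\eps^{-d})$ constant pieces. So, for this equation, the smoothness of the data, the degree of the polynomials and the fitting of the cells can together save at most one unit in the exponent.

\section{Conclusion}
We showed that an Isaacs equation with smooth data can perform an arbitrarily long sequence of small max-plus convolutions on a kink of its solution. Under the Strong Exponential Time Hypothesis, this rules out for general games a worst-case complexity of the form $C(d)\,\eps^{-c}$ with $c$ independent of $d$, which is the form obtained in \cite{AGL23} for regular control problems. The solutions we construct are not smooth at intermediate times, and so they do not satisfy the regularity assumed in that work. They show that, for games, neither smoothness of the data nor smoothness of the value function near the initial state can replace an assumption of this kind.

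Our Hamiltonians depend on time and are not analytic. We do not know whether the same bounds hold for Hamiltonians depending only on the gradient, or for uniformly analytic data. The exact exponent, between $d-1$ and $2d+2$, also remains to be determined.

\end{document}
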